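# Over-Relaxing Personalized PageRank on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

FwdPushSOR (Chen et al., KDD 2023) computes a Personalized PageRank Vector by multiplying every push by a relaxation parameter $\omega$. On directed graphs with teleportation parameter $\alpha$, the known guarantees require $\omega<2/(2-\alpha)$, for deterministic and for random push orders. This bound is exact for the queue used by FwdPushSOR, but we show that it is far from exact for a random order. Pushing uniformly random nodes converges in mean square on every directed graph if and only if
$$0<\omega\le \frac{2}{2-\sqrt{1-(1-\alpha)^2}} .$$
The safe amount of over-relaxation is therefore of order $\sqrt\alpha$ instead of $\alpha$. The theorem holds for all nonsingular M-matrices, and it comes with a closed form for the worst-case rate. If all out-degrees are at least $d$, the threshold becomes $2-\Theta(1/d)$, uniformly in $\alpha\le 1/2$. Over-relaxation then speeds up the random iteration by a factor $2-O(\alpha+1/d)$, and the constant $2$ is optimal. Finally, a strongly connected graph tolerates every $\omega<2$ if and only if it is undirected.

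## 1 Introduction

Push algorithms [1] compute a Personalized PageRank Vector (PPV) by repeatedly clearing the residual of one node. Chen, Guo, Zhou, Yang and Skiena [5] identified a push with a Gauss–Seidel step on directed graphs, and added Successive Over-Relaxation (SOR). For undirected graphs they use Young's parameter [19],
$$\omega_{\rm Y}=\frac{2}{1+\sigma},\qquad\text{where }\ \sigma=\sqrt{1-(1-\alpha)^2}.$$
For directed graphs they search for a working $\omega$ by trial, and they leave convergence open.

The available theory gives little support to such a search. Any push order is safe for
$$\omega<\omega_{\rm fix}=\frac{2}{2-\alpha},$$
and cyclic SOR can fail on PageRank systems outside this range [10]. At $\alpha=0.15$ this allows $\omega<1.082$, whereas $\omega_{\rm Y}\approx1.310$.

A push algorithm, however, is free to choose its order. This suggests **Q1.** *Does a random order make more over-relaxation safe on every directed graph, and exactly how much?* Safety alone need not save any work, so we also ask **Q2.** *On which directed graphs does over-relaxation give a provable speed-up?*

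We study RandPushSOR, which draws the pushed nodes independently at random. Our results are as follows.

- **The exact threshold.** RandPushSOR converges in mean square on all directed graphs if and only if
$$\omega\le\omega_{\rm rand}=\frac{2}{2-\sigma}.$$
For small $\alpha$ we have $\omega_{\rm rand}-1\sim\sqrt{\alpha/2}$, while $\omega_{\rm fix}-1\sim\alpha/2$. At $\alpha=0.15$, Young's parameter is safe on every directed graph. We also determine the worst-case rate for every $\omega\ge1$ (Theorem 2).
- **A separation from deterministic orders.** The queue of FwdPushSOR can run forever as soon as $\omega\ge\omega_{\rm fix}$. For $\omega_{\rm fix}<\omega\le\omega_{\rm rand}$, there are graphs on which every fixed sweep order diverges and the random order converges (Proposition 1).
- **A characterization of undirected graphs.** In a strongly connected graph, one unreciprocated edge makes RandPushSOR fail for some $\omega<2$ (Theorem 7).
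- **A speed-up from out-degrees alone.** With minimum out-degree $d$, every $\omega<2d/(d+3)$ is safe for every $\alpha$. An explicit choice of $\omega$ nearly doubles the rate when $d$ is large and $\alpha$ is small. No symmetry, regularity or expansion is assumed (Theorem 8).

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 answers Q1 and Sec. 5 addresses Q2. Sec. 6 states the limits of the results.

## 2 Related Work

**SOR for nonsymmetric systems.** Let $B$ be the Jacobi matrix of a linear system, with $\rho(|B|)<1$. The sufficient condition $\omega<2/(1+\rho(|B|))$ is classical for cyclic and asynchronous relaxation [4, 17]; see also [18]. For PageRank it reads $\omega<\omega_{\rm fix}$. Greif and Kurokawa [10] showed that this narrow range cannot be widened for cyclic SOR on PageRank systems. Proposition 1 is an elementary complement to their result, included for comparison with Theorem 2.

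**Randomized relaxation.** For symmetric positive definite systems, randomized SOR converges for all $\omega\in(0,2)$ [11, 13]. Work on shuffling [15] and on delays [3] also assumes symmetry. The closest result for nonsymmetric systems is due to Frommer and Szyld [9, Theorem 4]. They assume that $(1-\omega)I+\omega B$ is a contraction in a weighted $\ell_1$ norm, which for PageRank again means $\omega<\omega_{\rm fix}$. Lale, Teke, Hassibi and Anandkumar [12] showed that a randomly updated linear system can be stable when its synchronous version is not. We know of no earlier guarantee beyond the classical range that covers all directed graphs or all M-matrices.

**Other PPV algorithms.** Local accelerated methods are developed in [7, 14, 20, 21], and directed systems can be solved in almost-linear time by preconditioning [6]. Our subject is the stability of the relaxation step itself, and we do not claim to improve those running times.

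**Tools.** Lemma 3 is an instance of the mean-square small-gain criterion of stochastic control; see [2]. Bounding functions of a contraction through its unitary dilation [16] is standard in operator theory. The new step is to combine the two and to observe that return probabilities enter the resulting bound with a favorable sign.

## 3 Preliminary

**Notations.** A *graph* is a simple directed graph with $n$ nodes, $m$ edges, no loops, and out-degrees $d_u\ge1$. It is *undirected* if every edge is reciprocated. Its column-stochastic matrix $P$ has $P_{vu}=1/d_u$ for each edge $(u,v)$. We fix $\alpha\in(0,1)$ and put
$$\beta=1-\alpha,\qquad \sigma=\sqrt{1-\beta^2}.$$
The Euclidean and spectral norms are both written $\|\cdot\|$. The spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. Inequalities written with $\le$ are entrywise. $\operatorname{Diag}(X)$ is the diagonal part of $X$.

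### 3.1 Personalized PageRank Vector

Let $B=\beta P$ and $M=I-B$. The PPV of a source $s$ is $x^*=\alpha M^{-1}e_s$.

More generally, call $B$ *admissible* if $B\ge0$, its diagonal is zero, and $\rho(B)\le\beta$. Every nonsingular M-matrix takes the form $I-B$ for an admissible $B$, with a suitable $\beta<1$, after its rows are scaled to unit diagonal. This scaling does not affect SOR.

### 3.2 FwdPushSOR and RandPushSOR

Both algorithms start from $x=0$ and $r=e_s$. A *push* at $u$ with parameter $\omega$ costs $d_u$ operations and performs
$$x\leftarrow x+\omega\alpha r_ue_u,\qquad r\leftarrow r-\omega r_uMe_u .$$
The error $z=x^*-x$ satisfies the linear invariant $Mz=\alpha r$ [5]. Hence a push replaces $z$ by $(I-\omega e_ue_u^\top M)z$.

FwdPushSOR keeps a first-in-first-out queue, initially $[s]$. It pops a node and pushes at it. It then appends every out-neighbor $v$ that has $|r_v|\ge\epsilon d_v$ and is not already queued. It stops when the queue is empty.

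> **Algorithm** RandPushSOR, with parameters $\omega_u>0$
>
> 1. Set $x=0$, $r=e_s$ and $Z=\sum_u1/\omega_u$.
> 2. For $k=1,2,\dots$: independently draw $u$ with probability $1/(\omega_uZ)$, and push at $u$ with parameter $\omega_u$.

Unless stated otherwise, all $\omega_u$ equal one number $\omega$. Sampling is then uniform and $Z=n/\omega$.

Let $z^k$ be the error after $k$ pushes, and let $\Omega=\operatorname{diag}(\omega_u)$. Averaging over one push shows that $\mathbb E[z^k(z^k)^\top]$ evolves by the linear map
$$\Phi(X)=X-\frac1Z\Big(MX+XM^\top-\Omega\operatorname{Diag}(MXM^\top)\Big)\tag{1}$$
on symmetric matrices. This map is an average of congruences, so it preserves $\preceq$. Consequently, for $c\ge 0$:

- if $X\succ0$ and $\Phi(X)\preceq cX$, then $\rho(\Phi)\le c$;
- if $0\ne X\succeq0$ and $\Phi(X)\succeq cX$, then $\rho(\Phi)\ge c$.

The PPVs of the $n$ sources span $\mathbb R^n$. So $\rho(\Phi)$ is the asymptotic per-push factor of $\mathbb E\|z^k\|^2$ for the worst source.

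We say that RandPushSOR *converges* if $\rho(\Phi)<1$. In that case $\mathbb E\sum_k\|z^k\|^2<\infty$, so it also converges almost surely. For a common $\omega$, its *rate* is $n(1-\rho(\Phi))$. This measures the decay per $n$ pushes, which cost $m$ operations in expectation.

## 4 Stability analysis of over-relaxed pushes

This section first records the limits of deterministic orders. It then finds the exact threshold for the random order, and the graphs that tolerate every $\omega<2$.

### 4.1 Queues and fixed sweeps stop at $\omega_{\rm fix}$

**Proposition 1.** *Let $0<\omega<2$.*

1. *FwdPushSOR terminates for every graph, source and $\epsilon>0$ if and only if $\omega<\omega_{\rm fix}$.*
2. *If $\omega>\omega_{\rm fix}$, then on every sufficiently long directed cycle the SOR sweep has spectral radius greater than $1$ under every ordering of the nodes.*

The proof is in Appendix A.

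### 4.2 The random order reaches $\omega_{\rm rand}$

**Theorem 2 (Exact threshold and worst-case rate).**

1. *If $0<\omega\le\omega_{\rm rand}=2/(2-\sigma)$, RandPushSOR converges for every admissible $B$. If $\omega>\omega_{\rm rand}$, then $\mathbb E\|z^k\|^2$ grows exponentially on every sufficiently long directed cycle.*
2. *For $\omega\ge1$, the infimum of the rate over all graphs, and also over all admissible $B$, is*
$$\gamma^*(\omega)=\frac{\omega}{2\omega-1}\Big(\omega^2\sigma^2-2(\omega-1)^2-(\omega-1)\sqrt{\omega^2\sigma^4+4\beta^2(\omega-1)^2}\Big).\tag{2}$$
3. *For $\omega\ge1$ and $0<\gamma<\gamma^*(\omega)$, there is a constant $C=C(\alpha,\omega,\gamma)$ such that*
$$\mathbb E\|x^k-x^*\|^2\le Ce^{-\gamma k/n}$$
*for every graph, source and $k$.*

We prepare the proof with three lemmas. The first measures how the noise created by sampling at $u$ feeds the noise at $v$. For $\delta<1-\rho(B)$, define
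$$F_t=Me^{-tM},\qquad (K_\delta)_{vu}=\int_0^\infty e^{2\delta t}\,\big((F_t)_{vu}\big)^2\,dt .$$

**Lemma 3 (Noise matrix).** *For a vector $w\ge0$, let*
$$X_w=\int_0^\infty e^{2\delta t}e^{-tM}\operatorname{diag}(w)\,e^{-tM^\top}dt.$$
*For arbitrary parameters $\omega_u>0$,*
$$\Phi(X_w)=\Big(1-\frac{2\delta}Z\Big)X_w-\frac1Z\operatorname{diag}(w-\Omega K_\delta w).\tag{3}$$
*This has two consequences.*

*(a) With a common $\omega$, RandPushSOR converges if and only if $\omega\rho(K_0)<1$.*

*(b) If $\|B\|\le b$, $\delta<1-b$ and $\Omega K_\delta\mathbf 1\le\mathbf 1$, then $\rho(\Phi)\le1-2\delta/Z$ and*
$$\mathbb E[z^k(z^k)^\top]\preceq\frac{1+b-\delta}{1-b-\delta}\Big(1-\frac{2\delta}Z\Big)^k\|z^0\|^2I .$$

*Proof.* Integrating the derivative of the integrand of $X_w$ gives
$$MX_w+X_wM^\top=\operatorname{diag}(w)+2\delta X_w.$$
Also $(MX_wM^\top)_{vv}=(K_\delta w)_v$. Substituting both into (1) proves (3).

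For (a), take $\delta=0$. If $\omega\rho(K_0)<1$, then $w=(I-\omega K_0)^{-1}\mathbf 1$ is positive. Hence $X_w\succ0$ and $\Phi(X_w)=X_w-I/Z$, so $\rho(\Phi)<1$. If $\omega\rho(K_0)\ge1$, let $w$ be a nonnegative Perron vector of $K_0$. Then $\Phi(X_w)\succeq X_w\ne0$, so $\rho(\Phi)\ge 1$.

For (b), (3) gives $\Phi(X_{\mathbf 1})\preceq(1-2\delta/Z)X_{\mathbf 1}$. The singular values of $e^{-tM}$ lie between $e^{-(1+b)t}$ and $e^{-(1-b)t}$, so
$$\frac{I}{2(1+b-\delta)}\preceq X_{\mathbf 1}\preceq\frac{I}{2(1-b-\delta)} .$$
Now apply $\Phi^k$ to $z^0(z^0)^\top\preceq2(1+b-\delta)\|z^0\|^2X_{\mathbf 1}$. ∎

The norm $\|P\|$ can be large, but a change of scale removes this difficulty. Let $S$ be a positive diagonal matrix. Then $S^{-1}z^k$ follows the same random iteration with $\tilde B=S^{-1}BS$ in place of $B$. This leaves $\rho(\Phi)$ unchanged and replaces $K_\delta$ by $S^{-2}K_\delta S^2$.

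For a graph, let $h_v$ be the smallest out-degree of an in-neighbor of $v$, with $h_v=\infty$ if there is none.

**Lemma 4 (Scaling).**

*(a) If $B\ge0$ and $b>\rho(B)$, some $S$ gives $\|\tilde B\|\le b$. If $B$ is irreducible, one may take $b=\rho(B)$.*

*(b) Let $B=\beta P$, $b\in(\beta,\sqrt\beta\,]$ and $\eta>0$. Then some $S$ gives*
$$\|\tilde B\|\le b,\qquad\|\tilde B^\top e_v\|^2\le\frac{b^2}{h_v}\ \text{ for all }v,\qquad\|S^{-1}x^*\|^2\le\alpha,\qquad\operatorname{tr}S^2=\frac{(1+\eta)b^2}{b^2-\beta^2}.$$

*Proof.* Suppose $p,q>0$ satisfy $Bp\le b_1p$ and $B^\top q\le b_2q$. Put $S=\operatorname{diag}(\sqrt{p_u/q_u})$. The Schur test with the vector $(\sqrt{p_uq_u})_u$ gives $\|\tilde B\|\le\sqrt{b_1b_2}$.

For (a), take $p=(bI-B)^{-1}\mathbf 1$ and $q=(bI-B^\top)^{-1}\mathbf 1$. In the irreducible case, take the two Perron vectors.

For (b), put $\theta=\beta^2/b^2\in[\beta,1)$, and take
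$$q=\mathbf 1,\qquad p=(I-\theta P)^{-1}(e_s+\eta\mathbf 1/n).$$
Then $Pp\le p/\theta$, so $b_1=\beta/\theta$ and $b_2=\beta$ give $\|\tilde B\|\le b$. Since $P_{vu}\le1/h_v$,
$$\|\tilde B^\top e_v\|^2=\beta^2\sum_uP_{vu}^2\frac{p_u}{p_v}\le\frac{\beta^2}{\theta h_v}=\frac{b^2}{h_v}.$$
Next, $x^*=\alpha\sum_j\beta^jP^je_s\le\alpha p$ and $\sum_u x_u^*=1$. Therefore $\sum_u(x_u^*)^2/p_u\le\alpha$. Finally, $\operatorname{tr}S^2=\sum_up_u=(1+\eta)/(1-\theta)$. ∎

The key estimate uses **Sz.-Nagy's dilation theorem** [16]: if $\|T\|\le1$ on $\mathbb C^n$, there is a unitary $U$ on a Hilbert space containing $\mathbb C^n$ such that $T^jy$ is the orthogonal projection of $U^jy$ onto $\mathbb C^n$, for all $y\in\mathbb C^n$ and $j\ge0$.

Suppose $\|B\|\le b$, and apply this theorem to $T=B^\top/b$. For a real vector $y$, let $\mu_y$ be the spectral measure of $U$ at $y$. It is a positive measure of mass $\|y\|^2$. For every $j\ge 0$ and every entire function $f$,
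$$\int\cos(j\varphi)\,d\mu_y(\varphi)=y^\top T^jy,\qquad\|f(B^\top)y\|^2\le\int|f(be^{i\varphi})|^2\,d\mu_y(\varphi).\tag{4}$$
The inequality holds because $f(B^\top)y$ is a projection of $f(bU)y$.

**Lemma 5 (Returns reduce noise).** *Let $B\ge0$, $\|B\|\le b$ with $0<b<1$, and $\delta\le(1-b^2)/2$. Then for every $v$,*
$$(K_\delta\mathbf 1)_v\le\kappa(b,\delta):=1-\frac{1-b^2-2\delta}{2\sqrt{(1-\delta)^2-b^2}} .$$
*The inequality is strict if $\delta<(1-b^2)/2$ and $(B^j)_{vv}>0$ for some $j\ge1$.*

*Proof.* Note that $\delta<1-b$. Let $f_t(\zeta)=(1-\zeta)e^{-t(1-\zeta)}$, so that
$$(K_\delta\mathbf 1)_v=\int_0^\infty e^{2\delta t}\|f_t(B^\top)e_v\|^2dt.$$
For $\zeta=be^{i\varphi}$,
$$\int_0^\infty e^{2\delta t}|f_t(\zeta)|^2dt=\frac{|1-\zeta|^2}{2(1-\delta-b\cos\varphi)}=1-\frac{1-b^2-2\delta}{2(1-\delta-b\cos\varphi)} .\tag{5}$$
Put $\lambda=\sqrt{(1-\delta)^2-b^2}$ and $\tau=b/(1-\delta+\lambda)\in(0,1)$. The Fourier series of the Poisson kernel is
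$$\frac1{1-\delta-b\cos\varphi}=\frac1\lambda\Big(1+2\sum_{j\ge1}\tau^j\cos j\varphi\Big).\tag{6}$$
Integrate (5) against the probability measure $\mu_{e_v}$, and use (4) and (6):
$$(K_\delta\mathbf 1)_v\le1-\frac{1-b^2-2\delta}{2\lambda}\Big(1+2\sum_{j\ge1}(\tau/b)^j(B^j)_{vv}\Big).$$
Both claims follow, because $1-b^2-2\delta\ge0$ and every $(B^j)_{vv}$ is nonnegative. ∎

*Proof of Theorem 2.* For $\delta<\alpha$, (6) shows that the expression $\kappa(\beta,\delta)$ is the mean over $\varphi$ of (5) with $b=\beta$. It is therefore continuous and strictly increasing in $\delta$, and it tends to $0$ as $\delta\to-\infty$. It equals $1$ at $\delta=\sigma^2/2$. So for $\omega\ge1$ there is a unique $\delta^*\le\sigma^2/2$ with
$$\omega\,\kappa(\beta,\delta^*)=1.$$

*Every admissible matrix has rate at least $2\omega\delta^*$.* Let $\delta<\delta^*$. For $b>\beta$ close enough to $\beta$, we have $\delta<(1-b^2)/2$ and $\omega\kappa(b,\delta)<1$. Scale $B$ by Lemma 4(a). Lemmas 5 and 3(b) then give rate at least $2\omega\delta$. Let $\delta\uparrow\delta^*$.

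For part 3, take $\delta=\gamma/(2\omega)$ with $0<\gamma<2\omega\delta^*$, and scale by Lemma 4(b) instead. Lemma 3(b) applies to $S^{-1}z^k$, where $z^0=x^*$. Multiply its conclusion by $S$ on both sides, take the trace, and let $\eta\downarrow0$. This gives
$$\mathbb E\|z^k\|^2\le\frac{\alpha b^2}{b^2-\beta^2}\cdot\frac{1+b-\delta}{1-b-\delta}\Big(1-\frac{2\delta}Z\Big)^k .\tag{7}$$
Here $2\delta/Z=\gamma/n$, and the choice of $b$ does not depend on the graph.

*Directed cycles attain this rate in the limit.* On the directed $n$-cycle, $F_t$ is circulant with eigenvalues $f_t(\beta e^{2\pi ij/n})$. Hence every row sum of $K_\delta$ equals the mean $\kappa_n(\delta)$ of (5), with $b=\beta$, over the angles $2\pi j/n$. These Riemann sums converge to $\kappa(\beta,\delta)$.

Fix $\delta\in(\delta^*,\alpha)$. For large $n$ we have $\omega\kappa_n(\delta)\ge1$, and (3) gives
$$\Phi(X_{\mathbf 1})\succeq(1-2\omega\delta/n)X_{\mathbf 1}.$$
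So the rate is at most $2\omega\delta$. The sum of $z^0(z^0)^\top$ over all sources dominates a positive multiple of $X_{\mathbf 1}$, and all sources are equivalent by symmetry. Thus $\mathbb E\|z^k\|^2\ge c(1-2\omega\delta/n)^k$ for some $c>0$.

*The closed form.* Write $2(1-\delta)=1/\xi+\beta^2\xi$ with $\xi\in(0,1]$. Then
$$\kappa(\beta,\delta)=\frac{\xi(1+\beta^2-2\beta^2\xi)}{1-\beta^2\xi^2}.$$
The equation $\omega\kappa=1$ becomes
$$(2\omega-1)\beta^2\xi^2-\omega(1+\beta^2)\xi+1=0.$$
Its discriminant is $\Delta=\omega^2\sigma^4+4\beta^2(\omega-1)^2$, and the root in $(0,1]$ is the smaller one. For that root,
$$\frac1\xi+\beta^2\xi=\frac{\omega^2(1+\beta^2)+(\omega-1)\sqrt\Delta}{2\omega-1}.$$
Hence $2\omega\delta^*=\omega(2-1/\xi-\beta^2\xi)$ equals (2). This proves parts 2 and 3.

*The threshold.* We have $\kappa(\beta,0)=1-\sigma/2=1/\omega_{\rm rand}$. If $\omega>\omega_{\rm rand}$, then $\delta^*<0$, and the cycle bound with $\delta\in(\delta^*,0)$ gives exponential growth.

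For the converse, by Lemma 3(a) it suffices to show $\rho(K_0)<1-\sigma/2$. Put $B$ in block triangular form according to its strong components. Then $K_0$ is block triangular too, and its diagonal blocks are the noise matrices of those components.

A single-node component contributes $1/2<1-\sigma/2$. Any other component is irreducible, with spectral radius $b\in(0,\beta]$, and each of its nodes lies on a cycle. By Lemmas 4(a) and 5, its row sums after scaling are strictly less than
$$\kappa(b,0)=1-\tfrac12\sqrt{1-b^2}\le1-\sigma/2. \qquad\blacksquare$$

**Remark 6 (Nonnegativity is essential).** Suppose $B$ is real with zero diagonal, and we only know $\rho(|B|)\le\beta$. This is the H-matrix case. For any $b\in(\beta,1)$, the scaling of $|B|$ also gives $\|\tilde B\|\le b$.

The zero diagonal gives $\int\cos\varphi\,d\mu_{e_v}=0$. Jensen's inequality in (5) then bounds the row sums of $K_0$ by $(1+b^2)/2$. So RandPushSOR converges for $\omega<2/(1+\beta^2)$.

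This range is exact, since for $B=\beta\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ both row sums equal $(1+\beta^2)/2$. It exceeds the classical range, but it only reaches $1+\Theta(\alpha)$.

**Choosing $\omega$.** We have $\omega_{\rm Y}\le\omega_{\rm rand}$ exactly when $\sigma\ge1/2$. Thus, in random order, Young's parameter is safe on all directed graphs if and only if
$$\alpha\ge1-\sqrt3/2\approx0.134.$$

| $\alpha$ | $\omega_{\rm fix}$ | $\omega_{\rm rand}$ | $\omega_{\rm Y}$ |
|---|---|---|---|
| 0.01 | 1.005 | 1.076 | 1.753 |
| 0.05 | 1.026 | 1.185 | 1.524 |
| 0.15 | 1.081 | 1.358 | 1.310 |
| 0.25 | 1.143 | 1.494 | 1.204 |

A safe parameter need not be a faster one. Using $\sqrt\Delta\ge\omega\sigma^2$ in (2) gives $\gamma^*(\omega)\le\sigma^2-(\omega-1)^2$, while $\gamma^*(1)=\sigma^2$. So a guaranteed speed-up needs some assumption on the graph. Sec. 5 shows that an assumption on out-degrees is enough.

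### 4.3 Only undirected graphs allow every $\omega<2$

Convergence on all of $(0,2)$ is known for symmetric systems [11]. The noise matrix gives a converse.

**Theorem 7.** *For every admissible $B$, convergence requires $\omega<2$. If $B$ is irreducible, RandPushSOR converges for all $\omega\in(0,2)$ if and only if $S^{-1}BS$ is symmetric for some positive diagonal $S$. For a strongly connected graph, this holds if and only if the graph is undirected.*

*Proof.* By Lemma 3(a), we must show that $\rho(K_0)\ge1/2$ and determine when equality holds. By the block decomposition above, we may assume that $B$ is irreducible.

Since $F_0=M$, we have $(K_0)_{vu}>0$ whenever $B_{vu}>0$. So $K_0$ is irreducible. Let $p$ and $q$ be its right and left Perron vectors, and scale $B$ by $S=\operatorname{diag}((p_u/q_u)^{1/4})$.

After scaling, $K_0$ and $K_0^\top$ share a positive Perron vector. Hence $\rho(K_0)$ is the largest eigenvalue of $(K_0+K_0^\top)/2$, and
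$$\rho(K_0)\ge\frac{\mathbf 1^\top K_0\mathbf 1}n=\frac1n\int_0^\infty\|F_t\|_{\rm F}^2\,dt=\frac12+\frac1{2n}\int_0^\infty\|F_t-F_t^\top\|_{\rm F}^2\,dt .$$
The last step uses $\|F\|_{\rm F}^2=\operatorname{tr}(F^2)+\frac12\|F-F^\top\|_{\rm F}^2$ and $\int_0^\infty\operatorname{tr}(F_t^2)\,dt=\frac12\operatorname{tr}M=n/2$.

If $\rho(K_0)=1/2$, then $F_t$ is symmetric for all $t$, and so is $F_0=M$. Conversely, if the scaled $M$ is symmetric, then $(K_0\mathbf 1)_v=\int_0^\infty(F_t^2)_{vv}\,dt=1/2$ for every $v$.

Diagonal scaling preserves the zero pattern, so a graph with this property is undirected. For an undirected graph, $S=\operatorname{diag}(\sqrt{d_u})$ works. ∎

## 5 Degree-based speed-up for PPVs

The extremal graphs in Theorem 2 have out-degree one. This section shows that branching permits much larger parameters, however small $\alpha$ is.

**Theorem 8 (Speed-up from out-degrees).**

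1. *Suppose all out-degrees are at least $d$. Then RandPushSOR converges for every $\omega<2d/(d+3)$. If $d\ge2$, it also converges for every $\omega\le10/9$. For each $\omega>2d/(d+1-\sigma)$, it fails to converge on some graph with all in- and out-degrees equal to $d$.*
2. *On any graph, choose parameters*
$$0<\omega_v\le\max\Big\{1,\ \Big(\frac1{1+\beta^2}+\frac3{2h_v}\Big)^{-1}\Big\}.$$
*Then for every $b\in(\beta,\sqrt\beta\,]$ and every $k$,*
$$\mathbb E\|x^k-x^*\|^2\le C_b\Big(1-\frac{1-b^2}Z\Big)^k,\qquad C_b=\frac{\alpha b^2(1+b)^2}{(b^2-\beta^2)(1-b)^2}.$$
3. *Suppose all out-degrees are at least $d$. The common parameter*
$$\omega_d=\Big(\frac1{1+\beta^2}+\frac3{2d}\Big)^{-1}$$
*has rate at least $\omega_d\sigma^2=4\alpha\,(1-O(\alpha+1/d))$. On every graph, the rate is at most $2\alpha$ for $\omega=1$, and it is less than $4\alpha$ for every $\omega$.*

The proof separates the noise that stays at a node from the noise that crosses an edge.

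**Lemma 9.** *Under the assumptions of Lemma 5, put $a=\|B^\top e_v\|^2$. Then*
$$(K_\delta\mathbf 1)_v\le\frac1{2-2\delta}+\frac{3a}{2b^2}.$$
*Moreover, if $a\le1/2$, then $(K_0\mathbf 1)_v<9/10$.*

*Proof.* Write $f_t(\zeta)=e^{-t}+\zeta g_t(\zeta)$ with $g_t$ entire. Put $y=B^\top e_v$ and $c=2-2\delta\ge1+b^2$. Then
$$f_t(B^\top)e_v=e^{-t}e_v+g_t(B^\top)y .$$
We expand the squared norm and integrate against $e^{2\delta t}dt$. The first square contributes $1/c$.

For $|\zeta|\le b$,
$$\int_0^\infty e^{2\delta t}e^{-t}\zeta g_t(\zeta)\,dt=\frac{1-\zeta}{c-\zeta}-\frac1c=-(c-1)\sum_{j\ge1}\frac{\zeta^j}{c^{j+1}} .$$
So the cross term is $-2(c-1)\sum_{j\ge1}c^{-j-1}(B^j)_{vv}\le0$.

By (4), the second square contributes at most
$$a\max_{|\zeta|=b}\int_0^\infty e^{2\delta t}|g_t(\zeta)|^2dt.$$
This increases with $\delta$, so we may bound it at $\delta=(1-b^2)/2$. There $c=1+b^2$ and (5) equals $1$. For $|\zeta|=b$ we obtain
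$$b^2\int_0^\infty e^{2\delta t}|g_t(\zeta)|^2dt=1-2\operatorname{Re}\frac{1-\zeta}{c-\zeta}+\frac1c\le\frac{2b^2}{1-b+b^2}-\frac{b^2}{1+b^2}.$$
The right side equals $3/2$ at $b=1$. It increases on $[0,1]$, because its derivative is
$$\frac{2b(2-b)}{(1-b+b^2)^2}-\frac{2b}{(1+b^2)^2}\ge0.$$
This proves the first bound.

For the second bound, let $R=(I-BB^\top)^{1/2}$ and $y_t=e^{-tM^\top}e_v$. Expanding the square gives $\|M^\top y_t\|^2=-\frac d{dt}\|y_t\|^2-\|Ry_t\|^2$. Therefore
$$(K_0\mathbf 1)_v=1-\int_0^\infty\|Ry_t\|^2dt.$$
Cauchy–Schwarz against $e^{-3t}$ gives
$$\int_0^\infty\|Ry_t\|^2dt\ge6\Big\|\int_0^\infty e^{-3t}Ry_t\,dt\Big\|^2=\frac38\Big\|\sum_{j\ge0}4^{-j}R(B^\top)^je_v\Big\|^2 .$$
Here $\|Re_v\|^2=1-a$, and $\sum_{j\ge1}\|R(B^\top)^je_v\|^2=a$ by telescoping. By Cauchy–Schwarz again, the terms with $j\ge 1$ have total norm at most $\sqrt{a/15}$. For $a\le1/2$, the integral is therefore at least
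$$\tfrac38\big(\sqrt{1-a}-\sqrt{a/15}\big)^2\ge\tfrac3{16}\big(1-1/\sqrt{15}\big)^2>\tfrac1{10}. \qquad\blacksquare$$

*Proof of Theorem 8.* Scale by Lemma 4(b), so that $a\le b^2/h_v$ at each node $v$.

For part 1, we have $h_v\ge d$. Lemma 9 gives $\rho(K_0)\le\frac12+\frac3{2d}$, and also $\rho(K_0)<9/10$ if $d\ge2$. Lemma 3(a) then proves convergence.

For the failure, arrange $L$ layers of $d$ nodes in a cycle, and join each node to every node of the next layer. The matrix $P$ is normal and the graph is vertex-transitive. The eigenvalues of $P$ are the $L$-th roots of unity and $L(d-1)$ zeros. So every row sum of $K_0$ equals
$$\frac{d-1}{2d}+\frac{\kappa_L(0)}d\ \longrightarrow\ \frac{d+1-\sigma}{2d}\qquad(L\to\infty).$$
Lemma 3(a) now gives the claim.

For part 2, take $\delta=(1-b^2)/2$. Since $b>\beta$, Lemmas 5 and 9 give
$$(K_\delta\mathbf 1)_v\le\min\Big\{1,\ \frac1{1+\beta^2}+\frac3{2h_v}\Big\}\le\frac1{\omega_v}.$$
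Thus Lemma 3(b) applies and yields (7), whose constant is $C_b$.

For part 3, the lower bound follows from part 2 by letting $b\downarrow\beta$. For the upper bounds, $\mathbf 1^\top M=\alpha\mathbf 1^\top$ gives $\mathbb E[\mathbf 1^\top z^k]=(1-\omega\alpha/n)^k$. By Jensen's inequality, $\rho(\Phi)\ge(1-\omega\alpha/n)^2$, so the rate is at most $2\omega\alpha$. By Theorem 7, a positive rate requires $\omega<2$. ∎

**Remark 10.** The parameters in part 2 can be computed in one pass over the edges, with no search. A push costs $Z^{-1}\sum_ud_u/\omega_u$ operations in expectation. Up to one extra push, root-mean-square error $\epsilon\in(0,1)$ is therefore reached within
$$\frac1{1-b^2}\Big(\sum_u\frac{d_u}{\omega_u}\Big)\log\frac{C_b}{\epsilon^2}$$
expected operations. Without over-relaxation, the sum equals $m$. A node of low out-degree restricts only the parameters of its own out-neighbors.

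For example, take $\alpha=0.05$ and minimum out-degree $30$. Part 3 allows $\omega\approx1.737$ and guarantees a rate at least $1.69$ times that of $\omega=1$ on the same graph. The classical range ends at $1.026$.

## 6 Discussion

The narrow convergence range of SOR for PageRank depends on the order of the pushes. Independent sampling widens it from $1+\Theta(\alpha)$ to $1+\Theta(\sqrt\alpha)$, and long directed cycles are the exact worst case. Out-degree two already keeps the range open as $\alpha\to0$. Large out-degrees give almost all of the speed-up that uniform sampling allows.

The results have three limits. First, the failure statements for RandPushSOR concern the mean square, so the threshold for almost-sure convergence may be larger. Second, RandPushSOR ignores the activity test $|r_u|\ge\epsilon d_u$. Its bounds therefore suit the high-precision regime in which pushes reach the whole graph, and they say nothing about sampling only active nodes. Third, the speed-up is measured against random pushes with $\omega=1$. Cyclic Gauss–Seidel can be faster than its randomized form [9], the order of the nodes matters in practice [8], and we report no timing experiments.

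## A Proof of Proposition 1

**Termination for $\omega<\omega_{\rm fix}$.** Here $c=1-|1-\omega|-\omega\beta>0$. A push at $u$ lowers $\|r\|_1$ by at least $c|r_u|$. So the absolute values of all pushed residuals sum to at most $1/c$.

A node $v$ is appended only when $|r_v|\ge\epsilon d_v$. Hence $\epsilon d_v$ is at most $|r_v|$ at the time $v$ is popped, plus the absolute inflow to $v$ while it waited. The total absolute inflow over all nodes is at most $\omega\beta/c$, and each inflow is counted at most once. The total work is therefore at most $d_s+(1+\omega\beta)/(c\epsilon)$.

**Non-termination for $\omega\ge\omega_{\rm fix}$.** Put $\nu=\omega-1>0$, so that $\nu+\omega\beta\ge1$. Consider a directed triangle $0\to1\to2\to0$ whose nodes have out-degree one, with indices taken modulo $3$.

Suppose the triangle nodes in the queue are $v+1$ and $v$, in that order, and that
$$(r_{v+1},r_v,r_{v-1})=\pm(a_1,-a_2,a_3),\qquad a_1,a_2>0,\quad a_3\ge0.$$
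Suppose also that the triangle receives no further inflow from outside.

If $a_3+\omega\beta a_1\ge\epsilon$, the push at $v+1$ produces a state of the same form. In it, $v$ is replaced by $v-1$, the sign is reversed, and
$$(a_1,a_2,a_3)\mapsto(a_2,\ a_3+\omega\beta a_1,\ \nu a_1).$$
Let $\ell=\min\{a_1,a_2,\omega\beta a_1\}$, computed in the initial state. After one step we have $a_1,a_2\ge\ell$ and $a_3\ge\nu\ell$. These inequalities persist because $\nu+\omega\beta\ge1$. So the queue never empties if $\epsilon\le\ell$.

It remains to reach such a state. Add a source $s$ with out-neighbors $0$ and $w$, in that order. Choose an integer $D\ge3$ with $D>\omega\beta/\nu$. Join $w$ to $0$ and to all nodes of a separate directed cycle of length $D-1$.

For small $\epsilon$, the first three pushes are at $s$, $0$ and $w$. They leave $1$ ahead of $0$ in the queue, with
$$(r_1,r_0,r_2)=\frac{\omega\beta}2\,\big(\omega\beta,\ -(\nu-\omega\beta/D),\ 0\big).$$
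The nodes $s$ and $w$ are never queued again, and the separate cycle sends nothing to the triangle. This is the required state.

**Fixed sweeps.** Let $\omega_{\rm fix}<\omega<2$, and order the directed $n$-cycle arbitrarily. Write $B=B_L+B_U$ for the strictly lower and upper triangular parts in this order. Let $j\in\{1,\dots,n-1\}$ be the number of nonzero entries of $B_L$. The characteristic polynomial of the sweep is
$$\chi(\zeta)=\det\big((\zeta+\nu)I-\omega(\zeta B_L+B_U)\big)=(\zeta+\nu)^n-(\omega\beta)^n\zeta^j .$$

Write $\langle\cdot\rangle$ for the mean over $|\zeta|=1$, and put $g=\omega\beta/|\zeta+\nu|$. Since $0<\nu<1$, we have $\langle\log|\zeta+\nu|\rangle=0$. Jensen's formula for the roots $\zeta_i$ of the monic polynomial $\chi$ gives
$$\sum_i\log^+|\zeta_i|=\langle\log|\chi|\rangle\ge\langle\log|1-g^n|\rangle\ge(n-1)\langle\log^+g\rangle+\langle\log|1-g|\rangle .$$
The last mean is finite, because $g$ is a nonconstant real-analytic function on the circle. Also $\langle\log^+g\rangle>0$, because $g(-1)=\omega\beta/(2-\omega)>1$.

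The right side is thus positive for all large $n$, independently of the ordering. So $\chi$ has a root outside the unit disc. ∎
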